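\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\numberwithin{equation}{section}

\title{Large sample properties of the Midzuno sampling scheme by conditioning on the first draw}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Once its first unit is known, the rest of a Midzuno sample is a simple random sample. We deduce from this a short proof of Chauvet's theorems on asymptotic normality and variance estimation, with no condition on the probabilities of the first draw.
\end{abstract}

\section{Introduction} \label{sec:intro}

\noindent In the scheme of \citet{mid52} and \citet{sen53}, one unit is drawn with unequal probabilities and the sample is completed by simple random sampling. \citet{sco81} showed that the ratio estimator then has the same limit distribution as under simple random sampling. \citet{cha18} proved that the Horvitz-Thompson estimator is asymptotically normal and that the variance estimator of simple random sampling remains consistent, with a rate, and he obtained similar results for a ratio. His argument constructs a coupling of the two designs, checks its distribution, and bounds the fourth moments of the estimation error and of the gap between the coupled estimators. \citet{dey23a,dey23b} reach asymptotic normality by showing that the design has high entropy and applying the theory of \citet{ber98}. Both the coupling and the entropy approach assume that the first-draw probabilities are all of the same order. \\

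\noindent We obtain Chauvet's two theorems by conditioning on the first draw, which is the classical device for computing the inclusion probabilities of the scheme. The conditional problem is one of simple random sampling, in a population whose first two moments have hardly changed. No coupling, distance between designs or fourth moment of an estimator is needed: the only sampling results we use are the mean, the variance and the central-limit theorem for simple random sampling. The first-draw probabilities enter only through the fact that they add up to one, so the assumption on them disappears. \\

\noindent Section \ref{sec:not} sets up the framework. Two consequences of the conditioning are stated in Section \ref{sec:cond}, and the theorems in Section \ref{sec:int}. Section \ref{sec:conc} contains some closing remarks. All proofs are in the Supplementary Material, which follows the references.

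\section{Notation and assumptions} \label{sec:not}

\noindent We follow the notation of \citet{cha18}. Each unit $k$ of a population $U$ of size $N$ carries two values $y_k$ and $x_k>0$, with totals $Y$ and $X$. Put $R=Y/X$ and $z_k=y_k-Rx_k$, so that the total of $z$ is zero. For a sample $S$ of size $n$ with inclusion probabilities $\pi_k$, the Horvitz-Thompson (HT) estimator $\hat{Y}=\sum_{k \in S} y_k/\pi_k$ is unbiased for $Y$. We define $\hat{X}$ and $\hat{Z}$ in the same way, and put $\hat{R}=\hat{Y}/\hat{X}$. The linearized variance of $\hat{R}$ is $V_{lin}(\hat{R})=X^{-2}V(\hat{Z})$. A subscript indicates the design.

\subsection{Simple random sampling}

\noindent Under simple random sampling without replacement (SI), $\pi_k=n/N$ and
\begin{equation} \label{eq:vsi}
V(\hat{Y}_{SI})=\frac{N(N-n)}{n}S_y^2, \qquad S_y^2=\frac{1}{N-1}\Big\{\sum_{k \in U}y_k^2-\frac{Y^2}{N}\Big\}.
\end{equation}
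We call $S_y^2$ the dispersion of $y$ in $U$. The central-limit theorem of \citet{haj60}, see also \citet[Theorem 1]{li17}, states that for any sequence of populations with $N \to \infty$ and $n/N$ tending to a limit in $]0,1[$,
\begin{equation} \label{eq:hajek}
\frac{\max_{k \in U}(y_k-Y/N)^2}{N S_y^2} \to 0
\quad \textrm{implies} \quad
\frac{\hat{Y}_{SI}-Y}{\{V(\hat{Y}_{SI})\}^{1/2}} \longrightarrow_{\mathcal{L}} \mathcal{N}(0,1),
\end{equation}
where $\to_{\mathcal{L}}$ denotes convergence in distribution. The usual SI variance estimators, which can be computed from any sample, are
\begin{align}
\hat{V}(\hat{Y})&=\frac{N(N-n)}{n}s_y^2, & s_y^2&=\frac{1}{n-1}\sum_{k \in S}\Big(y_k-\frac{\hat{Y}}{N}\Big)^2, \label{eq:vhat} \\
\hat{V}_{lin}(\hat{R})&=\frac{N(N-n)}{n\hat{X}^2}s_{\hat{z}}^2, & s_{\hat{z}}^2&=\frac{1}{n-1}\sum_{k \in S}\Big(\hat{z}_k-\frac{1}{n}\sum_{l \in S}\hat{z}_l\Big)^2, \label{eq:vlin}
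\end{align}
with $\hat{z}_k=y_k-\hat{R}x_k$.

\subsection{Midzuno sampling}

\noindent Let $p_k$, $k \in U$, be positive numbers with sum one. A Midzuno (MI) sample $S_{MI}$ consists of a unit $k_1$, equal to $k$ with probability $p_k$, and of an SI sample of size $n-1$ from $U \setminus \{k_1\}$. From now on $\pi_k$ refers to this design, so that
\begin{equation} \label{eq:pi}
\pi_k=\alpha+(1-\alpha)p_k \qquad \textrm{with} \qquad \alpha=\frac{n-1}{N-1}.
\end{equation}

\subsection{Assumptions}

\noindent As in \citet{cha18}, limits are taken along a sequence of populations with $N \to \infty$ and $n/N \to f \in \,]0,1[$. Hence $\alpha \to f$, and we may suppose that $2 \leq n \leq N-1$. The populations need not be nested, and all values may depend on $N$. The constants in the following conditions do not.
\begin{itemize}
\item[H1b:] $0<c_1 \leq x_k \leq C_1$ for all $k \in U$.
\item[H2:] $\sum_{k \in U} y_k^4 \leq MN$.
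\item[H3a:] $S_y^2 \geq m_1>0$.
\item[H3b:] $S_z^2 \geq m_2>0$.
\end{itemize}
The labels are Chauvet's. His assumption (H1), that $Np_k$ is bounded away from zero and infinity, will not be needed.

\section{Conditioning procedure} \label{sec:cond}

\noindent Write $E_j$ and $V_j$ for the mean and variance given $k_1=j$. For any variable $v$, let $T_v=\sum_{k \in S_{MI}} v_k$, and let $S_{v,j}^2$ be the dispersion of $v$ in $U \setminus \{j\}$. Given $k_1=j$, the difference $T_v-v_j$ is a sum over an SI sample from $U \setminus \{j\}$ with sampling rate $\alpha$. Therefore
\begin{equation} \label{eq:cond}
E_j(T_v)=v_j+\alpha\sum_{k \neq j}v_k \qquad \textrm{and} \qquad V_j(T_v)=(n-1)(1-\alpha)S_{v,j}^2.
\end{equation}
Both propositions below are read from these formulas. The first says that the identity of the first unit hardly matters.

\begin{prop} \label{prop1}
Under (H2) we have, uniformly in $j \in U$,
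\begin{equation} \label{eq:p1a}
E_j(\hat{Y}_{MI})=Y+O(N^{1/4}) \quad \textrm{and} \quad V_j(\hat{Y}_{MI})=V(\hat{Y}_{SI})+O(N^{1/2}).
\end{equation}
As a result,
\begin{equation} \label{eq:p1b}
V(\hat{Y}_{MI})=V(\hat{Y}_{SI})+O(N^{1/2}).
\end{equation}
\end{prop}

\noindent For a statistic $A$ and a non-random quantity $a$, we write $A \simeq a$ if both are bounded, uniformly in $N$ and in the sample, and $E[(A-a)^2]=O(N^{-1})$. Such relations can be added. They can be multiplied, since $AA'-aa'=A(A'-a')+a'(A-a)$. They can be inverted when $A$ and $a$ are bounded away from zero, since $1/A-1/a=(a-A)/(Aa)$.

\begin{prop} \label{prop2}
If $\sum_{k \in U}v_k^2=O(N)$, then
\begin{equation} \label{eq:p2}
\frac{1}{n}\sum_{k \in S_{MI}}v_k \simeq \frac{1}{N}\sum_{k \in U}v_k
\qquad \textrm{and} \qquad
\frac{1}{N}\sum_{k \in S_{MI}}\frac{v_k}{\pi_k} \simeq \frac{1}{N}\sum_{k \in U}v_k.
\end{equation}
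\end{prop}

\section{Interval estimation} \label{sec:int}

\begin{theo} \label{theo1}
Under (H2) and (H3a), and for any choice of the $p_k$,
\begin{align}
\{V(\hat{Y}_{MI})\}^{-1/2}(\hat{Y}_{MI}-Y) &\longrightarrow_{\mathcal{L}} \mathcal{N}(0,1), \label{eq:t1a} \\
E\Big[\Big(N^{-2}n\big\{\hat{V}(\hat{Y}_{MI})-V(\hat{Y}_{MI})\big\}\Big)^2\Big] &= O(n^{-1}), \label{eq:t1b}
\end{align}
where $\hat{V}(\hat{Y}_{MI})$ is (\ref{eq:vhat}) computed from $S_{MI}$. In $s_y^2$, the values may be centred either at $\hat{Y}_{MI}/N$ or at the sample mean.
\end{theo}

\noindent This is Theorem 1 of \citet{cha18}, without (H1). His Theorem 2 follows in a few more lines. We obtain it with a bound in mean square, which implies his bound $O(n^{-1/2})$ in absolute mean, and $p_k$ need not be proportional to $x_k$.

\begin{theo} \label{theo2}
Under (H1b), (H2) and (H3b), and for any choice of the $p_k$,
\begin{align}
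\{V_{lin}(\hat{R}_{MI})\}^{-1/2}(\hat{R}_{MI}-R) &\longrightarrow_{\mathcal{L}} \mathcal{N}(0,1), \label{eq:t2a} \\
E\Big[\Big(n\big\{\hat{V}_{lin}(\hat{R}_{MI})-V_{lin}(\hat{R}_{MI})\big\}\Big)^2\Big] &= O(n^{-1}), \label{eq:t2b}
\end{align}
where $\hat{V}_{lin}(\hat{R}_{MI})$ is (\ref{eq:vlin}) computed from $S_{MI}$.
\end{theo}

\noindent In both theorems, the variance estimator divided by its target tends to one in probability. The usual normal confidence intervals for $Y$ and $R$ therefore attain their nominal level in the limit.

\section{Conclusion} \label{sec:conc}

\noindent The large sample properties of Midzuno sampling follow from the conditional formulas (\ref{eq:cond}) and from the central-limit theorem for simple random sampling. The agreement between the two designs holds however unequal the first-draw probabilities are. \\
\noindent Like \citet{cha18}, we have worked with a positive limiting sampling rate. This is what keeps the HT weights and the sample means bounded. For asymptotic normality when $n/N \to 0$, with first-draw probabilities of a common order, we refer to \citet{dey23a}.

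\begin{thebibliography}{99}

\bibitem[Berger(1998)]{ber98}
Berger, Y.~G. (1998). Rate of convergence to normal distribution for the Horvitz-Thompson estimator. \emph{J. Stat. Plan. Inference}, 67:209--226.

\bibitem[Chauvet(2018)]{cha18}
Chauvet, G. (2018). Large sample properties of the Midzuno sampling scheme with probabilities proportional to size. arXiv:1809.10899.

\bibitem[Dey and Chaudhuri(2023a)]{dey23a}
Dey, A. and Chaudhuri, P. (2023a). A comparison of estimators of mean and its functions in finite populations. arXiv:2305.15019.

\bibitem[Dey and Chaudhuri(2023b)]{dey23b}
Dey, A. and Chaudhuri, P. (2023b). On estimators of the mean of infinite dimensional data in finite populations. arXiv:2305.15124.

\bibitem[H\'ajek(1960)]{haj60}
H\'ajek, J. (1960). Limiting distributions in simple random sampling from a finite population. \emph{Publ. Math. Inst. Hungar. Acad. Sci.}, 5:361--374.

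\bibitem[Li and Ding(2017)]{li17}
Li, X. and Ding, P. (2017). General forms of finite population central limit theorems with applications to causal inference. \emph{J. Am. Stat. Assoc.}, 112:1759--1769.

\bibitem[Midzuno(1952)]{mid52}
Midzuno, H. (1952). On the sampling system with probability proportional to sum of sizes. \emph{Ann. Inst. Stat. Math.}, 3:99--107.

\bibitem[Scott and Wu(1981)]{sco81}
Scott, A. and Wu, C.-F. (1981). On the asymptotic distribution of ratio and regression estimators. \emph{J. Am. Stat. Assoc.}, 76:98--102.

\bibitem[Sen(1953)]{sen53}
Sen, A.~R. (1953). On the estimate of the variance in sampling with varying probabilities. \emph{J. Indian Soc. Agric. Stat.}, 5:119--127.

\end{thebibliography}

\appendix

\section*{Supplementary Material}

\section{Proof of Proposition \ref{prop1}}

\noindent By (H2), $b=\max_k|y_k|$ is $O(N^{1/4})$, while $Y$ and $\sum_{k \in U}y_k^2$ are $O(N)$. Put $u_k=\alpha y_k/\pi_k$, so that $\hat{Y}_{MI}=T_u/\alpha$. By (\ref{eq:pi}),
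\begin{equation} \label{eq:u}
|u_k| \leq b, \qquad |u_k-y_k| \leq b\,p_k/\alpha, \qquad |u_k^2-y_k^2| \leq 2b^2p_k/\alpha.
\end{equation}
The $p_k$ add up to one, so uniformly in $j$,
\[
\sum_{k \neq j}u_k=Y+O(N^{1/4}) \qquad \textrm{and} \qquad \sum_{k \neq j}u_k^2=\sum_{k \in U}y_k^2+O(N^{1/2}).
\]
Hence
\begin{equation} \label{eq:disp}
S_{u,j}^2=\frac{1}{N-2}\Big\{\sum_{k \neq j}u_k^2-\frac{1}{N-1}\Big(\sum_{k \neq j}u_k\Big)^2\Big\}=S_y^2+O(N^{-1/2}).
\end{equation}
Now (\ref{eq:cond}) gives
\[
E_j(\hat{Y}_{MI})=\frac{u_j}{\alpha}+\sum_{k \neq j}u_k \qquad \textrm{and} \qquad V_j(\hat{Y}_{MI})=\frac{(N-1)(N-n)}{n-1}S_{u,j}^2.
\]
The last fraction is $N(N-n)/n+O(1)$, which proves (\ref{eq:p1a}). Equation (\ref{eq:p1b}) follows because $V(\hat{Y}_{MI})=\sum_j p_j[V_j(\hat{Y}_{MI})+\{E_j(\hat{Y}_{MI})-Y\}^2]$. \qed

\section{Proof of Proposition \ref{prop2}}

\noindent All the quantities in (\ref{eq:p2}) are bounded, since $\sum_{k \in U}|v_k|=O(N)$, $\pi_k \geq \alpha$ and $f>0$. By (\ref{eq:cond}) and $n-1 \leq N-2$,
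\[
E_j\Big[\Big(T_v-\alpha\sum_{k \in U}v_k\Big)^2\Big]=(1-\alpha)^2v_j^2+(n-1)(1-\alpha)S_{v,j}^2 \leq \sum_{k \in U}v_k^2.
\]
This bound does not depend on $j$, so it holds unconditionally. Dividing by $n^2$ and using $\alpha/n=1/N+O(N^{-2})$ gives the first relation. The bound also shows that $V(T_v) \leq \sum_{k \in U}v_k^2$ for any variable. Applied to $v_k/\pi_k$, this gives the second relation, because the HT estimator is unbiased. \qed

\section{Proof of Theorem \ref{theo1}}

\noindent Fix a real number $t$. Let $\Phi$ be the standard normal distribution function, and let $F_j$ be the distribution function of the left side of (\ref{eq:t1a}) given $k_1=j$. The unconditional distribution function is $\sum_j p_jF_j$. It is therefore enough to choose, in each population, a unit $j$ maximizing $|F_j(t)-\Phi(t)|$, and to show that $F_j(t) \to \Phi(t)$ for this choice.

Given $k_1=j$, $\hat{Y}_{MI}$ is a constant plus the SI estimator of the total of $u$ in $U \setminus \{j\}$. The condition in (\ref{eq:hajek}) holds for this population, because $\max_k u_k^2=O(N^{1/2})$ by (\ref{eq:u}) and $S_{u,j}^2 \geq m_1+o(1)$ by (\ref{eq:disp}). So $\hat{Y}_{MI}$, standardized by its conditional mean and variance, has a conditional distribution tending to $\mathcal{N}(0,1)$. By (H2) and (H3a), $V(\hat{Y}_{SI})$ is of exact order $N$, and Proposition \ref{prop1} yields
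\[
\frac{E_j(\hat{Y}_{MI})-Y}{\{V(\hat{Y}_{MI})\}^{1/2}} \to 0 \qquad \textrm{and} \qquad \frac{V_j(\hat{Y}_{MI})}{V(\hat{Y}_{MI})} \to 1.
\]
Thus $F_j(t) \to \Phi(t)$, which proves (\ref{eq:t1a}).

By (H2), Proposition \ref{prop2} applies to $y$ and to $y^2$. If $c$ is either $\hat{Y}_{MI}/N$ or the sample mean of $y$, then $c \simeq Y/N$, and so
\[
s_y^2=\frac{n}{n-1}\Big\{\frac{T_{y^2}}{n}-2c\,\frac{T_y}{n}+c^2\Big\} \simeq \frac{N}{N-1}\Big\{\frac{1}{N}\sum_{k \in U}y_k^2-\frac{Y^2}{N^2}\Big\}=S_y^2.
\]
Multiplying by $1-n/N$ gives $N^{-2}n\hat{V}(\hat{Y}_{MI}) \simeq N^{-2}nV(\hat{Y}_{SI})$. By (\ref{eq:p1b}), the right side is $N^{-2}nV(\hat{Y}_{MI})+O(N^{-1/2})$, which proves (\ref{eq:t1b}). \qed

\section{Proof of Theorem \ref{theo2}}

\noindent By (H1b) and (H2), Proposition \ref{prop2} applies to $x$, $y$, $x^2$, $xy$ and $y^2$. Since $\hat{X}_{MI} \geq nc_1$ and $X \geq Nc_1$, we get $N/\hat{X}_{MI} \simeq N/X$ and $\hat{R}_{MI} \simeq R$. In particular $X/\hat{X}_{MI} \to 1$ in probability. Also $R$ is bounded, so $z$ satisfies (H2) with another constant. The left side of (\ref{eq:t2a}) equals $(X/\hat{X}_{MI})\{V(\hat{Z}_{MI})\}^{-1/2}\hat{Z}_{MI}$, and (\ref{eq:t2a}) follows from Theorem \ref{theo1} applied to $z$.

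Next, $(n-1)s_{\hat{z}}^2/n$ is a fixed polynomial in $\hat{R}_{MI}$ and the sample means of the five variables above, and $(N-1)S_z^2/N$ is the same polynomial in $R$ and their population means. Hence $s_{\hat{z}}^2 \simeq S_z^2$, and
\[
n\hat{V}_{lin}(\hat{R}_{MI})=\Big(1-\frac{n}{N}\Big)\frac{N^2}{\hat{X}_{MI}^2}s_{\hat{z}}^2 \simeq \Big(1-\frac{n}{N}\Big)\frac{N^2}{X^2}S_z^2=nV_{lin}(\hat{R}_{SI}).
\]
By (\ref{eq:p1b}) applied to $z$, the right side is $nV_{lin}(\hat{R}_{MI})+O(N^{-1/2})$, which proves (\ref{eq:t2b}). \qed

\medskip

\noindent \emph{Remark.} The last step shows that $V_{lin}(\hat{R}_{SI})$ may replace $V_{lin}(\hat{R}_{MI})$ in Theorem \ref{theo2}. The theorem also holds for the unweighted ratio $T_y/T_x$, which is exactly unbiased when $p_k=x_k/X$. Indeed, summing (\ref{eq:u}) over the sample gives $\hat{Y}_{MI}=T_y/\alpha+O(N^{1/4})$, and likewise for $x$. Thus $T_y/T_x=\hat{R}_{MI}+O(N^{-3/4})$ for every sample, and (\ref{eq:t2a}) carries over. The proof of (\ref{eq:t2b}) is unchanged when $T_y/T_x$ and $NT_x/n$ replace $\hat{R}_{MI}$ and $\hat{X}_{MI}$ in (\ref{eq:vlin}).

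\end{document}
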